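# Sample Average Approximation for Conditional Stochastic Optimization with Coupled Inner Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Conditional Stochastic Optimization (CSO), every outer sample comes with a trajectory of inner samples. Existing theory allows mixing along the outer sequence and along each trajectory. We ask what can be guaranteed when different trajectories also depend on one another in an unknown way. For Lipschitz problems in dimension $d$, the minimax excess risk of every fixed allocation of inner samples is of order $\min\{1,\sqrt{d/h}\}$, where $h$ is the largest integer such that $h$ trajectories have length at least $h$. The sample complexity of fixed allocations is therefore $\Theta(d^2/\varepsilon^4)$, and Sample Average Approximation (SAA) attains it. Drawing the lengths at random lowers the cost to $d^2/\varepsilon^2$ up to logarithms, and no adaptive method does better. For convex problems of unrestricted dimension, the relevant quantity is the largest $h$ such that $h$ trajectories have length at least $h^2$. Fixed allocations then cost $\varepsilon^{-6}$, up to one logarithm under geometric mixing. All lower bounds hold even when the outer sequence and each trajectory are IID.

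## 1. Introduction

We consider the CSO problem

$$F^\star=\min_{x\in\mathbb X}F(x),\qquad F(x)=\mathbb E_\xi\big[f_\xi(\mu(x,\xi))\big],\qquad \mu(x,\xi)=\mathbb E_{\eta|\xi}[g_\eta(x,\xi)],\tag{1}$$

with $\mathbb X\subset\mathbb R^d$, $f_\xi:\mathbb R^m\to\mathbb R$ and $g_\eta(\cdot,\xi):\mathbb R^d\to\mathbb R^m$. The data are outer samples $\xi_1,\dots,\xi_N$ and, for each $i$, a *row* of inner samples $\eta_{i1},\dots,\eta_{iM_i}$.

Wang et al. (2024) study SAA for (1) when the outer sequence and each row are $\beta$-mixing. They report a sample complexity of $\tilde O(d/\varepsilon^4)$, with an inner sample size that does not depend on $d$. Their hypotheses are silent about the joint law of two rows, but their proof treats the row summaries as a mixing sequence in $i$. This is valid if each row is generated from its own $\xi_i$ with fresh randomness. It can fail when rows share a calendar, a disturbance or a random number stream.

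This raises a question: *what is a nested sample worth if each row is well behaved and nothing is known about how the rows are coupled?* Our contributions are as follows.

- We determine the minimax risk of every fixed allocation $(M_1,\dots,M_N)$ up to constants. Only the largest square inside the allocation matters, and SAA on that square is optimal. The resulting complexity is $\Theta(d^2/\varepsilon^4)$, so neither bias correction nor a fixed multilevel design can improve on SAA.
- We show that random row lengths reduce the cost to $O(d^2\varepsilon^{-2}\log^3(1/\varepsilon))$ under every coupling. Every adaptive randomized method needs $\Omega(d^2/\varepsilon^2)$ samples.
- For convex problems, we show that a dimension-free guarantee from a fixed allocation requires order $\varepsilon^{-2}$ rows of length of order $\varepsilon^{-4}$. A smoothed and regularized SAA matches this, up to a logarithm in the number of rows under geometric mixing.

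## 2. Related Work

With independent sampling, Hu et al. (2020) prove the SAA bounds $\tilde O(d/\varepsilon^4)$ for Lipschitz $f_\xi$ and $\tilde O(d/\varepsilon^3)$ for smooth $f_\xi$. They also show that regularization removes the dimension from convex problems without increasing the inner sample size. Multilevel Monte Carlo evaluates nested expectations at cost $\tilde O(\varepsilon^{-2})$ (Giles, 2015). Hu et al. (2021) and He & Kasiviswanathan (2023) develop bias reduction for CSO, and Şen et al. (2026) treat deeper nestings. These analyses sample the rows independently. Our lower bounds use a linear $f_\xi$, so under unknown coupling its smoothness gives no improvement.

Hu et al. (2020) and Wang et al. (2024, Theorem 8.2) also consider the case where $\eta$ is independent of $\xi$ and all rows coincide. Our bound for plain SAA uses their decomposition. Dependence between units is a classical topic in panel data (Driscoll & Kraay, 1998), and the effective sample size $\min\{N,M\}$ is familiar for rectangular exchangeable arrays (Davezies et al., 2021). To our knowledge, the characterization of all allocations, the adaptive complexity and the convex rate are new.

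Several ingredients are borrowed. Randomized multilevel estimators appear in Rhee & Glynn (2015), and randomization as protection against an unknown model is classical (Wu, 1981). We combine coupling with chaining as in Doukhan et al. (1995), and use stability for mixing data as in Mohri & Rostamizadeh (2010). Our convex lower bound uses the loss with unseen coordinates of Shalev-Shwartz et al. (2010), hidden by the standard device of a random rotation.

## 3. Motivating Applications

**Control and Simulation.** Let $\xi_i$ describe an agent and let row $i$ record its rollouts. A disturbance common to several agents couples their rows. So does a simulator that uses common random numbers.

**Meta-Learning.** Tasks are often assembled from a shared pool of examples. Each support set can have the correct law even though the sets overlap in an undocumented way.

**Portfolio Optimization.** If $\xi_i$ describes an asset and row $i$ holds its daily returns, market factors couple the rows. The histories also have unequal lengths that the analyst cannot choose.

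## 4. Sample Average Approximation

Write $\bar g_{i,M}(x)=M^{-1}\sum_{j\le M}g_{\eta_{ij}}(x,\xi_i)$. Select in advance $N$ rows of length at least $M$, and relabel them $1,\dots,N$ in their original order. SAA minimizes

$$\widehat F_{N,M}(x)=\frac1N\sum_{i=1}^N f_{\xi_i}(\bar g_{i,M}(x)).\tag{2}$$

For convex problems we use the Moreau envelope $f^\lambda(u)=\min_v\{f(v)+\|u-v\|^2/(2\lambda)\}$ and minimize

$$\widehat\Phi(x)=\frac1N\sum_{i=1}^N f^\lambda_{\xi_i}(\bar g_{i,M}(x))+\frac\lambda2\|x\|^2.\tag{3}$$

Our third estimator has random row lengths. Fix an integer $J\ge1$, and put $H=d2^J$ and $n_l=J^2d\,2^{J-l}$. Let $a_{il}(x)=f_{\xi_i}(\bar g_{i,d2^l}(x))$ and $\Delta_{il}=a_{il}-a_{i,l-1}$. Draw indices $i(l,s)$ uniformly from $\{1,\dots,H\}$, independently of each other and of the data, and minimize

$$\widetilde F_J(x)=\frac1H\sum_{i=1}^H a_{i0}(x)+\sum_{l=1}^J\frac1{n_l}\sum_{s=1}^{n_l}\Delta_{i(l,s),l}(x).\tag{4}$$

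This uses at most $Hd+\sum_l n_ld2^l=d^22^J(1+J^3)$ inner samples.

## 5. Preliminaries

Norms are Euclidean, sample spaces are Polish, and all maps are Borel. The coefficient $\beta(k)$ of a sequence $(Z_t)$ is the supremum over $t$ of the total variation distance between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+k}$ and the product of their laws. Passing to a deterministic subsequence does not increase it.

Fix a nonincreasing sequence $\beta(k)\le Bk^{-2}$. This covers geometric mixing and the case $\beta\equiv0$. Throughout, $c>0$ denotes an absolute constant and $C$ a constant depending only on $B$. Both may change from line to line.

**Assumption 5.1 (Losses).** $\mathbb X$ is a compact subset of the unit ball. Each $f_\xi$ is 1-Lipschitz with $|f_\xi(0)|\le1$. Each $g_\eta(\cdot,\xi)$ is 1-Lipschitz and has norm at most 1 on $\mathbb X$.

**Assumption 5.2 (Data).** The sequence $(\xi_i)_{i\ge1}$ is stationary, with marginal $\mathbb P(\xi)$ and mixing coefficients at most $\beta(k)$. Given this entire sequence, each row $(\eta_{ij})_{j\ge1}$ is stationary, with marginal $\mathbb P(\eta\mid\xi_i)$ and mixing coefficients at most $\beta(k)$. The joint law of the rows is otherwise arbitrary.

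These two assumptions are always in force. The next is used only where stated.

**Assumption 5.3 (Convexity).** $\mathbb X$ and each $f_\xi$ are convex. For every $y$ in the domain of the conjugate $f_\xi^*$, the map $x\mapsto\langle y,g_\eta(x,\xi)\rangle$ is convex.

The last condition holds if $g$ is affine in $x$. It also holds if $f_\xi$ is coordinatewise nondecreasing and $g$ has convex components.

**Allocations and Risk.** An allocation is a list $\mathbf M=(M_1,\dots,M_N)$ of positive integers, and its cost is $\sum_iM_i$. A method knows $\mathbb X,f,g$ and the bound $\beta$, but not the law of the data. Its risk is $\mathbb EF(\hat x)-F^\star$.

Let $R_d(\mathbf M)$ be the smallest worst-case risk of a possibly randomized method that observes the allocation $\mathbf M$, for problems of dimension $d$ and any $m$. Let $R_{\rm cvx}(\mathbf M)$ be the same quantity under Assumption 5.3, with both $d$ and $m$ unrestricted.

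An *adaptive* method has a private random seed, independent of the data. At each step it either opens the next row, seeing $\xi_i$ and $\eta_{i1}$, or reads the next entry of an open row. Its budget $T$ bounds the number of steps.

**Definition 5.4.** For $q=1,2$, let

$$h_q(\mathbf M)=\max\big\{h\in\mathbb N:\ \#\{i:M_i\ge h^q\}\ge h\big\}.$$

These are the citation indices of Hirsch (2005) and Kosmulski (2006), applied to row lengths.

**Tools.** We use three known results.

- **Coupling** (Berbee, 1979, applied repeatedly). Suppose that for each $b$, the joint law of $(V_1,\dots,V_{b-1})$ and $V_b$ is within $\delta$ of the product law in total variation. Then there are independent $V_b^*$, distributed as $V_b$, with $\mathbb P(V_b^*\ne V_b)\le\delta$.
- **Bernstein's inequality** (Pinelis, 1994). Independent centered vectors in a Hilbert space with $\|V_b\|\le a$ and $\sum_b\mathbb E\|V_b\|^2\le v$ satisfy $\mathbb P(\|\sum_bV_b\|\ge t)\le2e^{-t^2/(2v+2at)}$.
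- **Subgradients** (Shapiro et al., 2009, Chapter 7). Let $\psi(\cdot,\eta)$ be convex and 1-Lipschitz on $\mathbb R^d$, and integrable in $\eta$. Every subgradient of $\mathbb E\psi$ at $x_0$ equals $\mathbb Ev(\eta)$ for some measurable $v(\eta)\in\partial\psi(x_0,\eta)$.

## 6. Deviation Bound of SAA

We begin with a bound for one sequence. All proofs are in Appendix A.

**Lemma 6.1.** *Let $Z_1,\dots,Z_n$ have mixing coefficients at most $\beta(k)$. Let $G(x,z)\in\mathbb R^m$ be 1-Lipschitz in $x\in\mathbb X$, with $\|G\|\le1$. Then*

$$\mathbb E\sup_{x\in\mathbb X}\Big\|\frac1n\sum_{t=1}^n\big(G(x,Z_t)-\mathbb EG(x,Z_t)\big)\Big\|^2\le \frac{Cd}{n}.$$

**Theorem 6.2 (Uniform deviation).** *The estimators (2) and (4) satisfy*

$$\mathbb E\sup_{\mathbb X}|\widehat F_{N,M}-F|\le C\Big(\sqrt{d/N}+\sqrt{d/M}\Big),\qquad \mathbb E\sup_{\mathbb X}|\widetilde F_J-F|\le C\,2^{-J/2}.$$

*The risks of their minimizers are at most twice these bounds.*

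**Theorem 6.3 (Convex problems).** *Under Assumption 5.3, for $0<\lambda\le1$ and every integer $k\ge1$, the minimizer $\hat x$ of (3) satisfies*

$$\mathbb EF(\hat x)-F^\star\le C\Big(\lambda+\frac{k}{\lambda N}+\beta(k)+\frac1{\lambda\sqrt M}\Big).$$

*The term $\beta(k)$ can be omitted if the outer samples are independent.*

Theorem 6.2 pays for the dimension inside every row, and Theorem 6.3 divides the inner error by $\lambda$. Neither loss occurs with independent rows. The next section shows that both are unavoidable under unknown coupling.

## 7. Performance Guarantee

**Theorem 7.1 (Minimax risk of an allocation).** *For every $d$ and every allocation $\mathbf M$,*

$$c\min\Big\{1,\sqrt{d/h_1(\mathbf M)}\Big\}\le R_d(\mathbf M)\le C\min\Big\{1,\sqrt{d/h_1(\mathbf M)}\Big\}.$$

*SAA on an $h_1\times h_1$ subarray attains the upper bound.*

In the hard instance, all short rows share one sequence of shocks, so adding short rows cannot average the shocks out. The long rows are too few to average out the variation between outer samples.

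Since $h_1\le\max_iM_i$, the inner sample size must grow linearly with $d$, however large $N$ is. Thus Theorems 6.4 and 8.1 of Wang et al. (2024) need a hypothesis on the joint law of the rows. Our example has $f(u)=u$; clipping it to $[-1,1]$ changes nothing and meets their boundedness condition.

**Theorem 7.2 (Minimax risk for convex problems).** *For every allocation $\mathbf M$, with $h_2=h_2(\mathbf M)$,*

$$\frac{c}{\sqrt{h_2}}\le R_{\rm cvx}(\mathbf M)\le C\min_{1\le k\le h_2}\Big\{\sqrt{k/h_2}+\beta(k)\Big\}.$$

*With independent outer samples, the minimax risk is of exact order $h_2^{-1/2}$.*

Here the hard instance has two kinds of rows. One kind indicates a profitable direction, with noise. The other penalizes departures from an unknown subspace. The coupling puts the noise of the first kind in exactly the directions that the second kind has failed to penalize.

## 8. Sample Complexity of CSO

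In this section $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant.

**Theorem 8.1 (Fixed allocations).**

*(a) The least cost of an allocation with $R_d(\mathbf M)\le\varepsilon$ is $\Theta(d^2/\varepsilon^4)$.*

*(b) The least cost of an allocation with $R_{\rm cvx}(\mathbf M)\le\varepsilon$ is $\Omega(\varepsilon^{-6})$. It is $\Theta(\varepsilon^{-6})$ with independent outer samples, and $O(\varepsilon^{-6}\log(1/\varepsilon))$ for any fixed geometric mixing rate.*

For example, the usual multilevel design has about $2^{-l}\varepsilon^{-2}$ rows of length $2^l$. Its index $h_1$ is of order $1/\varepsilon$. Even for $d=1$, every method using this design has worst-case risk at least of order $\sqrt\varepsilon$.

These lower bounds let the coupling depend on which rows are long. Private randomization prevents that, and it changes the exponent of $\varepsilon$.

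**Theorem 8.2 (Random and adaptive allocations).** *Let $T_d(\varepsilon)$ be the least budget with which an adaptive method has worst-case risk at most $\varepsilon$ in dimension $d$. Then*

$$c\,\frac{d^2}{\varepsilon^2}\le T_d(\varepsilon)\le C\,\frac{d^2}{\varepsilon^2}\log^3\frac1\varepsilon .$$

*The nonadaptive estimator (4) attains the upper bound. For convex problems of unrestricted dimension, every adaptive method needs a budget of at least $c\,\varepsilon^{-4}$.*

The factor $d^2$ has a simple source. Among exponentially many bad decisions, a few can imitate the good one in every row for about $d/\varepsilon^2$ steps. Following one row beyond that point exposes only a constant fraction of these imitators, so about $d$ rows must be followed.

## 9. Conclusion

Mixing along the outer sequence and along each row is enough to solve CSO, but at different rates from independent rows. For Lipschitz problems, a fixed nested sample is worth only its largest square, and SAA is minimax optimal. An analyst who controls the sampling can save a factor of nearly $\varepsilon^{-2}$ by randomizing the row lengths.

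Some gaps remain. We have not determined the logarithmic factors in Theorems 8.1(b) and 8.2. For adaptive methods on convex problems under geometric mixing, we only place the exponent of $1/\varepsilon$ between 4 and 6. The convex lower bound also uses a dimension exponential in the sample size, and we do not know the convex rate in moderate dimension.

## A. Proof of Main Results

Let $\mathcal N_j\subset\mathbb X$ be a $2^{-j}$-net with at most $(3\cdot2^j)^d$ points.

Suppose $\|\psi\|\le u$. By the definition of $\beta$, the quantity $\mathbb E\langle\psi(Z_s),\psi(Z_t)\rangle$ differs from its value under independence by at most $2u^2\beta(|s-t|)$. Hence, for any finite set $I$ of indices,

$$\mathbb E\Big\|\sum_{t\in I}\big(\psi(Z_t)-\mathbb E\psi(Z_t)\big)\Big\|^2\le Cu^2|I|.\tag{A1}$$

### Upper Bounds

**Proof of Lemma 6.1.** We may assume $n>d$. Split the indices into consecutive blocks of length $\ell=\lceil\sqrt{n/d}\rceil$, the last possibly shorter. It suffices to treat the odd and even blocks separately.

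Replace the blocks of one parity by independent copies, using Berbee's coupling. Each block changes with probability at most $\beta(\ell)$. By Minkowski's inequality, the normalized supremum changes in $L^2$ by at most $2\sqrt{\beta(\ell)}\le C\sqrt{d/n}$.

Let $S(x)$ be the centered, unnormalized sum over these independent blocks. If $\|x-x'\|\le u$, then $S(x)-S(x')$ satisfies Bernstein's inequality with $a=2\ell u$ and, by (A1), $v=Cnu^2$. A union bound and integration show that the maximum norm of $K$ such increments has $L^2$ norm at most

$$Cu\big(\sqrt{n\log(2K)}+\ell\log(2K)\big).$$

The same bound holds for values $S(x)$, with $u=1$.

Telescope $S(x)$ along the points of $\mathcal N_0,\mathcal N_1,\dots$ nearest to $x$. At level $j$ we have $u\le3\cdot2^{-j}$ and $\log(2K)\le Cd(j+1)$. Therefore

$$\big\|\sup_x\|S(x)\|\big\|_{L^2}\le C\sum_{j\ge0}2^{-j}\Big(\sqrt{nd(j+1)}+\ell d(j+1)\Big)\le C\sqrt{nd}.\qquad\square$$

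**Proof of Theorem 6.2.** Put $D_{i,M}=\sup_x\|\bar g_{i,M}(x)-\mu(x,\xi_i)\|$. Lemma 6.1, applied conditionally on the outer sequence, gives $\mathbb ED_{i,M}^2\le Cd/M$. Also,

$$\sup_x|\widehat F_{N,M}-F|\le\frac1N\sum_iD_{i,M}+\sup_x\Big|\frac1N\sum_if_{\xi_i}(\mu(x,\xi_i))-F(x)\Big|.$$

Applying Lemma 6.1 to $\frac12f_\xi(\mu(x,\xi))$ proves the first bound.

For the second, condition on all the data. The sampled terms in (4) are then independent, and by telescoping $\widetilde F_J$ has mean $\widehat F_{H,H}$. Apply symmetrization and the maximal inequality for Rademacher sums, and then average over the data:

$$\mathbb E\max_{\mathcal N_J}|\widetilde F_J-\widehat F_{H,H}|\le 2\sqrt{2\log(2|\mathcal N_J|)}\Big(\sum_{l=1}^J\frac1{n_l}\max_i\mathbb E\sup_x\Delta_{il}(x)^2\Big)^{1/2}.$$

Since $|\Delta_{il}|\le D_{i,d2^l}+D_{i,d2^{l-1}}$, we have $\mathbb E\sup_x\Delta_{il}^2\le C2^{-l}$. The sum is thus at most $C/(Jd2^J)$, and the logarithm is at most $CdJ$. So the right side is at most $C2^{-J/2}$.

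The difference $\widetilde F_J-\widehat F_{H,H}$ is $(2J+2)$-Lipschitz. Passing from $\mathcal N_J$ to $\mathbb X$ therefore adds at most $(2J+2)2^{-J}\le C2^{-J/2}$. The first bound, with $N=M=H$, completes the proof. $\square$

**Proof of Theorem 6.3.** We use standard properties of the Moreau envelope. It is convex and 1-Lipschitz, its gradient is $1/\lambda$-Lipschitz and lies in $\operatorname{dom}f^*$, and $f-\lambda/2\le f^\lambda\le f$. Moreover,

$$f^\lambda(u)=\max_y\{\langle y,u\rangle-f^*(y)-\lambda\|y\|^2/2\}.$$

Thus $\ell(x,\xi)=f^\lambda_\xi(\mu(x,\xi))$ is convex and 1-Lipschitz in $x$, and bounded by 3 on $\mathbb X$. Let $x_0$ minimize

$$\Phi(x)=\frac1N\sum_i\ell(x,\xi_i)+\frac\lambda2\|x\|^2$$

over $\mathbb X$. This point depends only on the outer sequence.

*Inner error.* Condition on the outer sequence, and let $y_i=\nabla f^\lambda_{\xi_i}(\mu(x_0,\xi_i))$. The convex function $N^{-1}\sum_i\langle y_i,\mu(x,\xi_i)\rangle+\lambda\|x\|^2/2$ has the same directional derivatives at $x_0$ as $\Phi$, so $x_0$ minimizes it too. Hence there are measurable subgradients $v_i(\eta)$ of $\langle y_i,g_\eta(\cdot,\xi_i)\rangle$ at $x_0$, of norm at most 1, such that

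$$\Big\langle\frac1N\sum_i\mathbb E_{\eta|\xi_i}v_i+\lambda x_0,\;x-x_0\Big\rangle\ge0\qquad(x\in\mathbb X).$$

Define

$$e_i=\bar g_{i,M}(x_0)-\mu(x_0,\xi_i),\qquad s^2=\frac1N\sum_i\|e_i\|^2,\qquad w=\frac1{NM}\sum_{i,j}\big(v_i(\eta_{ij})-\mathbb E_{\eta|\xi_i}v_i\big).$$

Applying (A1) to one row at a time gives $\mathbb Es+\mathbb E\|w\|\le C/\sqrt M$.

Put $\Lambda=\Phi(x_0)+N^{-1}\sum_i\langle y_i,e_i\rangle$. Use the tangent inequality for $f_{\xi_i}^\lambda$ at $\mu(x_0,\xi_i)$, then the subgradient inequalities for the $v_i$, and then the optimality condition above. This gives

$$\widehat\Phi(x)\ge\Lambda+\langle w,x-x_0\rangle+\frac\lambda2\|x-x_0\|^2\qquad(x\in\mathbb X).$$

Smoothness of $f^\lambda$ gives $\widehat\Phi(x_0)\le\Lambda+s^2/(2\lambda)$. Since $\widehat\Phi(\hat x)\le\widehat\Phi(x_0)$, the number $r=\lambda\|\hat x-x_0\|$ satisfies $r^2\le2\|w\|r+s^2$. Therefore $r\le2\|w\|+s$, and

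$$\mathbb E\|\hat x-x_0\|\le \frac{C}{\lambda\sqrt M}.\tag{A2}$$

*Outer error.* Let $x^{(i)}$ minimize $\Phi$ after the terms with $|i'-i|<k$ are deleted. The deleted part is $2k/N$-Lipschitz, so strong convexity gives $\|x^{(i)}-x_0\|\le2k/(\lambda N)$.

The law of (retained past, $\xi_i$, retained future) is within $2\beta(k)$ of the product of its three marginals. The law of (retained past, retained future) is within $\beta(k)$ of the product of its two marginals. So the law of $(x^{(i)},\xi_i)$ is within $3\beta(k)$ of the product law.

Write $\bar\ell(x)=\mathbb E_\xi\ell(x,\xi)$. Averaging over $i$ gives

$$\mathbb E\bar\ell(x_0)\le\mathbb E\frac1N\sum_i\ell(x_0,\xi_i)+\frac{4k}{\lambda N}+C\beta(k).$$

If $x^\star$ minimizes $F$, the first term on the right is at most $\mathbb E\Phi(x^\star)\le F^\star+\lambda/2$. Finally, $F\le\bar\ell+\lambda/2$ and $F$ is 1-Lipschitz. Combining these facts with (A2) proves the theorem. $\square$

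### Two Lemmas for the Lower Bounds

**Lemma A.1 (Gaussian shift).** *Let $V\sim N(0,I_n)$, $\theta>0$ and $n\theta^2\le d$. Let $E=\{v:\sum_jv_j\le2\sqrt n\}$. Then $\mathbb P(V\in E)\ge0.97$, and for every Borel set $D$,*

$$\mathbb P(V+\theta\mathbf 1\in D,\ V\in E)\le e^{3d}\,\mathbb P(V\in D).$$

*Proof.* The first claim is the standard normal bound at 2. If $\gamma$ is the density of $V$ and $v\in E$, then

$$\gamma(v)/\gamma(v+\theta\mathbf 1)=e^{\theta\sum_jv_j+n\theta^2/2}\le e^{2\sqrt d+d/2}\le e^{3d}.$$

Integrating gives the second claim. $\square$

A *scalar array* is an array $Y_{ij}=A_i+W_{ij}$ in which the $A_i$ are IID, $W$ is independent of $(A_i)$, and each row of $W$ is IID standard normal. The rows of $W$ may be coupled.

**Lemma A.2 (Planting).** *Let $\mathcal A$ be a finite set of allocations. Let $P,Q$ be laws of scalar arrays with*

$$\mathbb E_P\operatorname{sign}Y_{11}=0,\qquad \mathbb E_Q\operatorname{sign}Y_{11}=\kappa>0.$$

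*Suppose a measure $Q'\le Q$ of mass at least $0.97$ satisfies $Q'(D)\le100^dP(D)$ whenever the event $D$ is determined by the entries of a single allocation in $\mathcal A$. Then every adaptive method whose final allocation always lies in $\mathcal A$ has worst-case risk at least $c\kappa$ in dimension $d$. This holds already for instances with $\beta\equiv0$.*

*Proof.* Let $\mathbb X$ be the unit ball, $K=1000^d$ and $r=1/2000$. By a volume argument there are $2r$-separated points $z_1,\dots,z_K\in\mathbb X$. The bumps $\phi_l(x)=(r-\|x-z_l\|)_+$ are positive on disjoint sets. For $\eta\in\mathbb R^K$, put

$$f(u)=u,\qquad g_\eta(x)=-\sum_{l=1}^K\operatorname{sign}(\eta^l)\,\phi_l(x).$$

These satisfy Assumption 5.1. Under $\mathbb P_k$, let the $K$ coordinates of $\eta_{ij}=\mathbf A_i+\mathbf W_{ij}$ be independent scalar arrays, with law $Q$ in coordinate $k$ and law $P$ elsewhere. The objective is $-\kappa\phi_k$, so the excess loss is $\kappa r$ unless $\phi_k(\hat x)>0$.

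First suppose that the method sees only inner samples, and fix its seed. Let $D_{k,\mathbf M}$ be the event that the final allocation is $\mathbf M$ and $\phi_k(\hat x)>0$. This event is determined by the entries in $\mathbf M$. Applying the hypothesis to coordinate $k$, with the other coordinates fixed, gives

$$\mathbb P_k(\phi_k(\hat x)>0)\le0.03+100^d\sum_{\mathbf M\in\mathcal A}P^{\otimes K}(D_{k,\mathbf M}).$$

The events $D_{k,\mathbf M}$ are disjoint. The average of the left side over $k$ is therefore at most $0.03+10^{-d}<1/2$, and the average risk is at least $\kappa r/2$.

It remains to supply observable outer samples. Draw a pool $\mathbf a_1,\dots,\mathbf a_p$ of independent copies of $\mathbf A_1$. Let the $\xi_i$ be IID uniform on $\{1,\dots,p\}$, and set $\eta_{ij}=\mathbf a_{\xi_i}+\mathbf W_{ij}$. Every value of the pool gives an instance of Assumption 5.2 with $\beta\equiv0$.

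Let $N_0$ bound the number of rows of the allocations in $\mathcal A$. As $p\to\infty$, the labels $\xi_1,\dots,\xi_{N_0}$ are distinct with probability tending to one. Given such labels, and averaged over the pool, the first $N_0$ rows have law $\mathbb P_k$. The labels then act only as a seed. By the law of large numbers, the objective tends uniformly and boundedly to $-\kappa\phi_k$. The risk averaged over $k$ and the pool is thus at least $\kappa r/2-o(1)$. $\square$

### Minimax Risks and Sample Complexities

**Proof of Theorem 7.1.** Write $h=h_1(\mathbf M)$. The upper bound follows from Theorem 6.2 with $N=M=h$, since the risk never exceeds 2.

For the lower bound, let $G=\{i:M_i>h\}$. By the definition of $h$, we have $|G|\le h$. Put $\theta=\min\{1,\sqrt{d/(2h)}\}$, and take independent standard normal variables $Z_i,W_j,W_j'$. Let $W_{ij}=W'_j$ for $i\in G$, and $W_{ij}=W_j$ otherwise. Under $P$ let $A_i=Z_i$, and under $Q$ let $A_i=Z_i+\theta$. Then $\mathbb E_P\operatorname{sign}Y_{11}=0$ and $\kappa=\mathbb P(|Z_1+W_1|<\theta)\ge c\theta$.

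The vector $V=((Z_i)_{i\in G},(W_j)_{j\le h})$ has at most $2h$ coordinates. Replacing $V$ by $V+\theta\mathbf 1$ in the construction of $P$ adds exactly $\theta$ to every observed entry. It therefore produces the observed entries under $Q$.

Let $Q'$ be the part of $Q$ arising from the event $V\in E$ of Lemma A.1. That lemma gives $Q'\le e^{3d}P$ on the observed entries. Lemma A.2 with $\mathcal A=\{\mathbf M\}$ gives $R_d(\mathbf M)\ge c\theta$. $\square$

**Proof of Theorem 7.2.** For the upper bound, apply Theorem 6.3 with $N=h_2$, $M=h_2^2$ and $\lambda=\sqrt{k/h_2}$.

For the lower bound, put $n=2h_2$, $L=n^2$ and $T=\sum_iM_i$. Call a row *long* if $M_i>L$. Since $L\ge(h_2+1)^2$, at most $h_2=n/2$ rows are long.

*The instance.* Let $D$ be large. Let $\mathbb X$ be the unit ball of $\mathbb R^{n+D}$, with orthonormal basis $u_1,\dots,u_n,e_1,\dots,e_D$. For $R\subset\{1,\dots,D\}$, let $\Pi_R$ be the projection onto the span of $\{e_l:l\in R\}$, and let $\Pi$ be the projection onto the span of all the $e_l$.

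The unknown parameter is an orthogonal matrix $U$, and $f$ is the identity. The outer samples are IID *types*, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,n\}$.

- For type $t\ge1$, let $\eta=U(u_t+\sigma e_I)/2$, where $\sigma$ is a uniform sign and $I$ an independent uniform index in $\{1,\dots,D\}$. The inner loss is $g_\eta(x,t)=-\langle\eta,x\rangle$.
- For type $0$, let $\eta=U\Pi_RU^\top$, where $R$ is a uniformly random subset. The inner loss is $g_\eta(x,0)=\|\eta x\|$.

Assumptions 5.1 and 5.3 hold. The objective is $F_0(U^\top x)$, where

$$F_0(z)=\frac12\mathbb E\|\Pi_Rz\|-\frac1{4n}\sum_{t=1}^n\langle u_t,z\rangle.$$

Evaluating at $n^{-1/2}\sum_tu_t$ shows that $F^\star\le-1/(4\sqrt n)$. Also, $\|\Pi z\|\,\mathbb E\|\Pi_Rz\|\ge\mathbb E\|\Pi_Rz\|^2=\|\Pi z\|^2/2$, so

$$4F_0(z)\ge\|\Pi z\|-\frac1n\sum_{t=1}^n\langle u_t,z\rangle.\tag{A3}$$

*The coupling.* Independently of the types, draw three independent IID sequences $(R_j)$, $(\sigma_j,I_j)$ and $(\sigma_j',I_j')$ with the laws above. Let $\mathcal Z$ be the set of indices in none of $R_1,\dots,R_T$.

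If $I_1,\dots,I_L$ are distinct and $|\mathcal Z|\ge L$, replace them by a uniformly chosen $L$-tuple of distinct elements of $\mathcal Z$. Conditional on this event, both the old and the new tuple are uniform over all distinct tuples, by symmetry. So $(\sigma_j,I_j)$ is still IID with the correct law.

Let $S\subset\{1,\dots,n\}$ be the set of types that occur in no long row, so that $|S|\ge n/2$. Rows with a type in $S$ all use $(\sigma_j,I_j)$. The other rows of nonzero type use $(\sigma'_j,I'_j)$, and rows of type 0 use $(R_j)$. Given the types, each row is IID with the correct law. Assumption 5.2 therefore holds with $\beta\equiv0$.

Let $\mathcal G$ be the event that $I_1,\dots,I_L$ are distinct, lie in $\mathcal Z$, and differ from $I'_1,\dots,I'_T$. Its probability tends to one as $D\to\infty$. Fix $D$ so that $\mathbb P(\mathcal G)\ge1/2$.

*A reflection that fixes the data.* On $\mathcal G$, define

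$$\nu=\sum_{j\le L}\sigma_je_{I_j}-\sum_{t\in S}u_t,\qquad O=\mathrm{Id}-\frac{2\nu\nu^\top}{\|\nu\|^2}.$$

The vector $\nu$ is orthogonal to $u_t+\sigma_je_{I_j}$ for $t\in S$ and $j\le L$. It is orthogonal to $u_t+\sigma'_je_{I'_j}$ for $t\notin S$ and $j\le T$. It also satisfies $\Pi_{R_j}\nu=0$ for $j\le T$. Hence the parameters $U$ and $UO$ produce identical observations.

The vector $n^{-1}\sum_{j\le L}\sigma_je_{I_j}$ has norm one, so its inner product with $z$ is at most $\|\Pi z\|$. For $\|z\|\le1$, (A3) gives

$$4F_0(z)\ge\frac{\langle\nu,z\rangle}{n}-\frac1n\sum_{t\notin S}\langle u_t,z\rangle\ge\frac{\langle\nu,z\rangle}{n}-\frac1{\sqrt{2n}}.$$

Since $O\nu=-\nu$, it follows that

$$\frac{F_0(z)+F_0(Oz)}2-F^\star\ge\frac{1-2^{-1/2}}{4\sqrt n}.\tag{A4}$$

Now draw $U$ from Haar measure, independently of everything else. Condition on the types, the three sequences and the method's seed, and suppose that $\mathcal G$ holds. Then $UO$ is also Haar distributed and gives the same output $\hat x$. Applying (A4) with $z=U^\top\hat x$ shows that the conditional risk is at least $c/\sqrt n$. The excess loss is nonnegative off $\mathcal G$, so some $U$ has risk at least $c/\sqrt{h_2}$. $\square$

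**Proof of Theorem 8.1.** Every allocation costs at least $h_1^2$ and at least $h_2^3$. For small $\varepsilon$, Theorem 7.1 forces $h_1\ge cd/\varepsilon^2$ in (a), and Theorem 7.2 forces $h_2\ge c/\varepsilon^2$ in (b). This proves both lower bounds.

For the upper bound in (a), take $N=M=\lceil Cd/\varepsilon^2\rceil$. For (b), apply Theorem 6.3 with $\lambda$ of order $\varepsilon$, $N$ of order $k/\varepsilon^2$ and $M$ of order $\varepsilon^{-4}$. Take $k=1$ for independent outer samples, and $k$ of order $\log(1/\varepsilon)$ under geometric mixing. $\square$

**Proof of Theorem 8.2.** For the upper bound, apply Theorem 6.2 to (4) with $2^J$ of order $\varepsilon^{-2}$.

For the lower bound, let $\mathcal A$ consist of all allocations of cost at most $T$. Put $L=\lceil T/d\rceil$ and $\theta=\min\{1,\sqrt{d/L}\}$. Each allocation in $\mathcal A$ has at most $d$ rows longer than $L$.

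*Two coupled noise sequences.* Take $V$ and $E$ from Lemma A.1 in dimension $L$, and let $\gamma$ be the law of $V$. Define a measure on pairs by

$$\Gamma(\cdot)=e^{-3d}\,\mathbb P\big((V,V+\theta\mathbf 1)\in\cdot\,,\ V\in E\big).$$

By that lemma, its marginals $\Gamma_0,\Gamma_1$ are both at most $\gamma$. If $\pi<1$ is the mass of $\Gamma$, then

$$\Gamma+\frac{(\gamma-\Gamma_0)\otimes(\gamma-\Gamma_1)}{1-\pi}$$

is a coupling of $\gamma$ with itself. Draw the first $L$ terms of two sequences $W^{(0)},W^{(1)}$ from this coupling, and continue both with fresh standard normal variables. Each sequence is IID standard normal.

*The two arrays.* Independently, let the $Z_i$ be IID with density $p_0(z)=e^{-|z|}/2$, and let the $b_i$ be IID uniform on $\{0,1\}$. Define

$$P:\ Y_{ij}=Z_i+W^{(b_i)}_j,\qquad\qquad Q:\ Y_{ij}=(Z_i+\theta b_i)+W_j^{(0)}.$$

Both are scalar arrays. Under $P$ the entries are symmetric, and under $Q$ we have $\kappa=\frac12\mathbb P(|Z_1+W_1^{(0)}|<\theta)\ge c\theta$. Let $Q'$ be the part of $Q$ arising from the event $(W^{(0)}_j)_{j\le L}\in E$. Its mass is at least $0.97$.

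*Domination.* Fix $\mathbf M\in\mathcal A$, and let $G$ be its set of rows longer than $L$. In the construction of $P$, keep only the component $\Gamma$ of the coupling and the event that $b_i=0$ for all $i\in G$. On this part of $P$, every entry in $\mathbf M$ equals $(Z_i+\theta b_i)+W^{(0)}_j$.

This part is a product measure in the variables $W^{(0)}$ and $Z_i+\theta b_i$, with the following factors.

- The factor for $W^{(0)}$ is $e^{-3d}$ times the corresponding factor of $Q'$.
- For $i\notin G$, the factor has density $p_1=\frac12(p_0+p_0(\cdot-\theta))$, as under $Q'$.
- For $i\in G$, the factor has density $p_0/2$. This is at least $p_1/4$, because $p_0(z-\theta)\le e\,p_0(z)$.

Since $|G|\le d$, we obtain $Q'\le(4e^3)^dP\le100^dP$ on the entries in $\mathbf M$. Lemma A.2 gives a worst-case risk of at least $c\theta\ge c\min\{1,d/\sqrt T\}$. Hence $T_d(\varepsilon)\ge cd^2/\varepsilon^2$.

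*The convex case.* Use the construction of Theorem 7.2 with $n=\lceil\sqrt T\rceil$, $L=n^2$ and $S=\{1,\dots,n\}$. No row can be long, so the construction does not depend on the allocation. On $\mathcal G$, the reflection fixes every entry that the method can reach within its budget. The same argument gives risk at least $c/\sqrt n\ge cT^{-1/4}$, so $T\ge c\,\varepsilon^{-4}$. $\square$
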